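# Inferring Mixtures of Markov Chains from Streams of Optimal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long one must observe a chain-dependent mixture of Markov chains on disjoint state sets in order to infer it exactly. Suppose that the cover times of the chains and of the interleaving process are at most $\tau$ and $\tau_1$, and that all probabilities are multiples of $1/Q$. Up to one logarithmic factor, the answer is $\tau_1(\tau Q^2+Q^4)$. A polynomial-time algorithm attains this length, with no assumption on self-transitions of the interleaving process or on mixing times.

## 1 Introduction

This paper concerns the amount of data needed to take apart a stream produced by several Markov chains. The chains have disjoint, unknown state sets. At each step one of them moves and reports its new state, and a further Markov chain decides whose turn it is.

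Batu, Guha and Kannan [1] introduced the problem, motivated by intrusion detection, gene finding and transaction logs. Their main theorem infers an observationally equivalent model in polynomial time, provided that every chain can move twice in a row. Its stated stream length is $O(\tau^2\tau_1^2Q^2)$. They asked whether the proviso is needed and how far the length can be reduced.

Seroussi, Szpankowski and Weinberger [11] dropped the proviso and allowed chains of any finite order. Their penalized likelihood estimator is strongly consistent, but this guarantee is asymptotic and requires a search over all partitions of the alphabet. See [9] for search heuristics and an extension to renewal processes. Finite-sample bounds are known for a single chain [14, 3, 2] and for block Markov chains [10], whose constituents have no memory. The mixtures of [6] are different, since each trajectory there comes from one chain. We know of no earlier matching bounds for the interleaved problem, even for unbounded computation.

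Three obstacles arise at the optimal length.

- Most of the possible pairs and triples of symbols may never occur, so their frequencies, on which [1] relies, cannot be estimated.
- The cover time does not bound the mixing time. Two nearly deterministic cycles that take turns can stay almost in phase throughout the stream.
- Chains without memory make the partition ambiguous, and different partitions can give very close but unequal distributions.

### 1.1 Our Model

The alphabet $[n]$ is partitioned into sets $V_1,\dots,V_k$. On $V_b$ runs an ergodic (irreducible and aperiodic) chain $M^{(b)}$. The interleaving process $\mathcal I$ is an irreducible chain on $[k]$ with transition probabilities $\alpha_{ab}$. Whenever $\mathcal I$ moves to $b$, chain $b$ takes a step and its new state is appended to the stream $x_1,x_2,\dots$. Initial states are arbitrary.

In every constituent chain, the expected time from any state to the next visit to any given state is at most an integer $\tau$. The integer $\tau_1$ plays the same role for $\mathcal I$. Bounds on the cover times, increased by one, have this property.

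Exact inference requires discrete parameters. All entries of the $M^{(b)}$ and of $\alpha$ lie in a known set $G\subset[0,1]$, which is one of the following.

- *Common denominator:* the multiples of $1/Q$. Put $\gamma=1/Q$.
- *Bounded denominators:* the fractions with denominator at most $Q$. Put $\gamma=1/Q^2$.

In both cases distinct elements of $G$ differ by at least $\gamma$. Distinct elements of the set $G\cdot G$ of products differ by at least $\gamma^2$.

### 1.2 Our Results

We prove the following in Section 3.

**Theorem 1.** *There is a randomized polynomial-time algorithm that, given $G$, $\delta\in(0,1/2)$ and a stream of length*
$$O\Big(\tau_1\big(\tau\gamma^{-2}+\gamma^{-4}\big)\log\frac{\tau\tau_1Q}{\delta}\Big),$$
*outputs a model observationally equivalent to the source with probability at least $1-\delta$. The algorithm is not given $k$, $\tau$ or $\tau_1$, and the $\alpha_{bb}$ may be zero.*

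Section 4 shows that both terms are necessary.

**Theorem 2.** *Let $\tau,\tau_1,Q$ exceed an absolute constant, let $4\mid Q$, and let $\delta\le1/8$. For either choice of $G$, every algorithm with this guarantee needs a stream of length*
$$\Omega\big(\tau_1(\tau\gamma^{-2}+\gamma^{-4})\log(1/\delta)\big).$$
*This holds regardless of running time, even if all $\alpha_{bb}$ are positive and $\tau,\tau_1$ bound the cover times.*

The bounds agree up to a constant when $\delta\le1/(\tau\tau_1Q)$, and up to a factor $\log(\tau\tau_1Q)$ otherwise. Apart from the logarithm, the optimal length is $\tau_1(\tau Q^2+Q^4)$ for a common denominator and $\tau_1(\tau Q^4+Q^8)$ for bounded denominators.

Thus the factor $\tau^2\tau_1^2$ of [1] falls to $\tau\tau_1$. Theorem 2 also shows that the factor $Q^2$ stated in Theorem 1 of [1] is too small under either reading of $Q$: fix $\tau$ and $\tau_1$ and let $Q$ grow. The instances behind our $\gamma^{-4}$ term contain memoryless chains, which that theorem allows but Theorem 5 of [1] excludes.

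## 2 Preliminaries and Notation

**Definition 1** ([1]). A model is *observationally equivalent* to the source if, for all initial states of the source, it has an initial distribution under which the stream has the same law.

**Definition 2.** A chain is *memoryless* ("one-step mixing" in [1]) if all its rows are equal. Otherwise it *has memory*. We write $V_0$ for the union of the state sets of the memoryless chains.

Let $S(i)$ be the stationary probability of $i$ in its own chain, and let $\pi_b$ be that of $b$ in $\mathcal I$. For $x\in V_a$ and $y\in V_b\subseteq V_0$, put $F(x,y)=\alpha_{ab}S(y)$. This is the probability that $y$ comes next, given any history ending in $x$. It follows, as in Proposition 1 of [1], that the memoryless chains can be split into single states, entered with the probabilities $F$, without changing the law of the stream.

Put $D=\tau\tau_1$. The expected wait for any symbol is always at most $D$. A symbol $i\in V_b$ occurs at rate $\pi(i)=\pi_bS(i)$, where $\pi_b\ge1/\tau_1$ and $S(i)\ge1/\tau$. In particular $n\le D$. If $N$ counts the occurrences of $i$ up to a stopping time $t$, then Wald's identity, applied up to the first occurrence after $t$, gives
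$$|\mathbb EN-\pi(i)\,\mathbb Et|\le\pi(i)D.\tag{1}$$
The analogous bounds hold for visits to a state of $\mathcal I$ or of a single chain, with $\tau_1$ or $\tau$ in place of $D$.

Let the stream have length $2T$, and put $L=20\ln(T/\delta)$. It suffices to prove Theorem 1 under the assumption
$$T\ge C_0\,\tau_1(\tau\gamma^{-2}+\gamma^{-4})L.\tag{2}$$
The large constant $C_0$ is chosen last. All other constants, written $c$, $C$ or $O(\cdot)$, are absolute and independent of $C_0$.

A statement is *likely* if it holds, simultaneously for all choices of the symbols and rates in it, except with probability $O(T^{12}e^{-L})$. We use a bounded number of such statements, so together they fail with probability at most $\delta$.

We use the following standard bounds, each valid except with probability $2e^{-L}$. If $\nu$ independent trials of probability $\theta$ give $\mu$ successes, then
$$|\sqrt\mu-\sqrt{\theta\nu}|\le2\sqrt L.\tag{3}$$
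A sum of $\nu$ martingale differences is $O(\sqrt{\nu vL}+L)$ if they are bounded by $1$ and have conditional variances at most $v$ (Freedman [4]). It is $O(w(\sqrt{\nu L}+L))$ if they have conditional tails at most $2e^{-t/w}$ (Bernstein). A union bound over $\nu$ lets us apply these to a random number of trials, each selected before its result is seen.

The next lemma is a multiplicative form of the Poisson-equation method of [5]; compare [8].

**Lemma 1.** *Let $(\xi_t)$ be a finite Markov chain, let $O$ be a set of states with identical rows, and let $t_O\ge1$ be the time of the next visit to $O$. Let $f$ take values in $[0,1]$ and have stationary mean $\bar f>0$. Suppose that $V\ge1$ bounds both $\bar f\,\mathbb Et_O$ and $\mathbb E\sum_{t=1}^{t_O}f(\xi_t)$ from every starting state. If $\bar fN\ge CVL$, then $\sum_{t=1}^Nf(\xi_t)=(1\pm0.01)\bar fN$ except with probability $4e^{-L}$.*

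*Proof.* Let $P$ be the transition matrix and put $\varphi(z)=\mathbb E_z\sum_{t=1}^{t_O}(f(\xi_t)-\bar f)$. The renewal-reward formula gives $\varphi=0$ on $O$. Hence $\psi=f+\varphi$ satisfies $\psi-P\psi=f-\bar f$, and its range has length at most $3V$.

Put $\eta=10^{-3}$ and $\theta=\eta/(3V)$. For either sign, add a constant to $\pm\theta\psi$ to get a function $h$ with values in $[1,1+\eta]$. Then
$$\ln\frac h{Ph}\ge\frac{h-Ph}{h}\ge\pm\theta(f-\bar f)-\theta\eta(f+\bar f).$$
The process $h(\xi_{N+1})\prod_{t=1}^Nh(\xi_t)/Ph(\xi_t)$ is a martingale of mean at most $2$. By Markov's inequality, the sum $\Sigma$ in the statement satisfies $|\Sigma-\bar fN|\le\eta(\Sigma+\bar fN)+L/\theta$ except with probability $4e^{-L}$. ∎

Taking $V=\pi(i)D$, we find it likely that each symbol $i$ occurs $(1\pm0.01)\pi(i)T$ times in each half of the stream.

## 3 Markov Chains on Disjoint State Spaces

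The algorithm uses two tests. The first builds a graph that contains the true transitions, possibly along with false edges between different chains. The second certifies that two symbols lie in different chains. The main point is that the second test detects the head of every false edge, provided the graph is built at the right time scale.

Only the first half of the stream is used until the final step in Section 3.4.

### 3.1 Two Tests

The algorithm attaches an independent exponential variable of mean $1$ to each gap between consecutive symbols. (Precision of $O(L)$ bits suffices.) A gap is a *$\lambda$-mark* if its variable is at most $\lambda$. The rate $\lambda$ ranges over the set $\Lambda$ consisting of $0$ and the powers of two in $[1/T,8]$.

Let $\rho_b(\lambda)$ be the probability that no $\lambda$-mark falls between two consecutive steps of chain $b$. It decreases in $\lambda$ and satisfies
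$$1-\rho_b(\lambda)\le\lambda\tau_1,\qquad\rho_b(8)<0.01,\qquad\rho_b(2\lambda)\ge\rho_b(\lambda)^2.\tag{4}$$
The last inequality is Jensen's. It implies that doubling $\lambda$ at most doubles $1-\rho_b(\lambda)$.

**Definition 3.** For $p\ne x$, a *$\lambda$-link* from $p$ to $x$ is an occurrence of $p$ and a later occurrence of $x$ with no $p$, no $x$ and no $\lambda$-mark between them. Cut the occurrences of $p$, other than the last, into consecutive groups of $J=\lceil3\cdot10^4/\gamma\rceil$, discarding the remainder. The graph $\Gamma_\lambda$ has the edge $p\to x$ if such a link starts in at least half of the groups.

**Lemma 2.** *It is likely that $V_b$ induces a strongly connected subgraph of $\Gamma_\lambda$ whenever $\rho_b(\lambda)\ge10^{-4}$.*

*Proof.* Suppose $M^{(b)}_{px}>0$ and $p\ne x$. The occurrences of $p$ start links to $x$ independently, each with probability at least $10^{-4}\gamma$. So each group starts a link with probability at least $1-e^{-3}$. There are at least $cC_0L$ groups, and (3) applies. ∎

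The second test is a long-range version of the revealing triples of [1]. It asks whether the past and the future of an occurrence of $x$ are dependent.

**Definition 4.** Fix symbols $i\ne x$, arbitrary symbols $j,j'$, and $\lambda,\lambda'\in\Lambda$. The *outcome* of an occurrence of $x$ is whichever of $i$, $j$, $j'$ or a $\lambda'$-mark comes first after it. The outcome is "none" if the first half ends sooner. Let $\nu_o$ count the occurrences of $x$ with outcome $o$, and let $\mu_o$ count those among them that end a $\lambda$-link from $i$.

The tuple $(i,x,j,j',\lambda,\lambda')$ is *revealing* if no $\theta\in[0,1]$ satisfies $|\sqrt{\mu_o}-\sqrt{\theta\nu_o}|\le3\sqrt L$ for all $o$. We say that $i$ *rejects* $x$ if some such tuple is revealing.

**Lemma 3 (Soundness).** *It is likely that whenever $i$ rejects $x$, the chain of $i$ has memory and does not contain $x$.*

*Proof.* Suppose that the chain of $i$ is memoryless or contains $x$. First let $\mathcal I$ and the chains start from the product of their stationary laws. The process is then stationary, and we extend it to negative times. Let $E_t$ be the event that, among $i$, $x$ and the $\lambda$-marks, the most recent before position $t$ is $i$.

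Given the path of $\mathcal I$ up to time $t$, the chains are independent and stationary. So the states at time $t$ of the chains containing neither $i$ nor $x$ are independent of $(E_t,x_t)$. The event $x_t=x$ fixes the states of $\mathcal I$ and of the chain of $x$. The state of the chain of $i$ is then either fixed or irrelevant to the future. Hence, given $x_t=x$, the event $E_t$ has a fixed probability $\theta$ and is independent of all later symbols and marks.

Now reveal the stream backwards. On reaching an occurrence of $x$ at $t$, we know its outcome and the events $E_{t'}$ for all later occurrences. The event $E_t$ still has probability $\theta$. So (3) applies to the occurrences with each outcome. Removing the negative times changes $\mu_o$ by at most one. Thus the tuple is revealing with probability $O(Te^{-L})$.

The test depends only on $\mathcal I$, the marks and at most four chains. Any prescribed initial states of these have stationary probability at least $1/(\tau_1\tau^4)\ge T^{-4}$. An arbitrary start therefore costs a factor of at most $T^4$. There are at most $T^6$ tuples. ∎

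### 3.2 Edges Between Different Chains

Fix $p\in V_b$ and $x\in V_a$ with $a\ne b$. A *coincidence* is an occurrence of $x$ while chain $b$ is in state $p$. It fixes the states of $\mathcal I$ and of both chains. Let $H\le\infty$ be the expected number of occurrences of $p$ up to the next coincidence, maximized over all starting states.

We show that coincidences can be frequent enough to create an edge only if they are reached quickly from every start. This takes the place of a mixing assumption.

Start at an occurrence of $p$. Let $X_t$ be the state of chain $b$ after $t$ further steps of that chain, and let $0=r_0<r_1<\cdots$ be the times with $X_t=p$. Let $Z$ be the set of $t\ge0$ such that $x$ occurs between steps $t$ and $t+1$ of chain $b$. The set $Z$ depends only on $\mathcal I$ and chain $a$, so it is independent of $X$. It is a delayed renewal set, because an occurrence of $x$ fixes the states of both.

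Call $(X,Z)$ a *standard pair* if $Z$ is taken with zero delay. An integer *offset* $s$ *holds at index $m$* if $r_m+s\in Z$. Thus offset $0$ corresponds to coincidences. At the first index where $s$ holds we may *restart*, shifting $X$ by $r_m$ and $Z$ by $r_m+s$. This gives a standard pair independent of the discarded parts.

The next lemma is a quantitative form of the greatest-common-divisor argument by which independent aperiodic chains are shown to meet (see [7]). Put $\varepsilon=10^{-3}$.

**Lemma 4.** *There is a constant $C_1$ such that the following holds for all integers $B\ge C_1\pi(p)D/\gamma$. Suppose that for a standard pair, with probability at least $1-\varepsilon$, offset $0$ holds at one of every $2B$ consecutive indices in $[1,12B]$. Then $H\le10B$.*

*Proof.* Put $W=4B$ and $\sigma=\lceil1500\pi_bD/\gamma\rceil\ge1500\tau/\gamma$. Call a pair *regular* if for every $m\le2W$, offset $0$ holds at some $m'\le m+W$ with $r_{m'}\ge r_m+\sigma$.

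By (1) and Markov's inequality, $\Pr(r_B<\sigma)\le2S(p)\sigma/B\le\varepsilon/12$ for large $C_1$. If all twelve increments $r_{(u+1)B}-r_{uB}$, $0\le u<12$, are at least $\sigma$, then $r_{m+2B}\ge r_m+\sigma$ for all $m\le2W$. With the hypothesis, this shows that a standard pair is regular with probability at least $1-2\varepsilon$.

For $|s|\le\sigma$, let $g(s)$ be the probability that $s$ holds at some index $m\le W$ of a standard pair. Call $s$ *good* if $g(s)\ge0.9$.

*Step 1: if $|s|\le\sigma$ and $s$ holds at some index $m\le2W$ with probability at least $1/2$, then $s$ is good.*

Let $m_1$ be the first index where $s$ holds. Let $m_2$ be the first index where $0$ holds and $r_{m_2}\ge r_{m_1}+\sigma$. The event $E=\{m_1\le2W,\ m_2\le m_1+W\}$ has probability at least $1/2-2\varepsilon$. It is determined by $X$ and $Z$ up to the stopping time $r_{m_2}$. So, given $E$, the pair restarted at $m_2$ is standard.

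Suppose that $E$ occurs and that the pair restarted at $m_1$ is regular. Then $s$ holds at some $m'\le m_2+W$ with $r_{m'}\ge r_{m_2}+\sigma$. Hence $s$ holds within $W$ indices in the pair restarted at $m_2$. Therefore $(1/2-2\varepsilon)(1-g(s))\le2\varepsilon$, and $s$ is good.

*Step 2: the good offsets are the multiples of some $d\ge1$ in $[-\sigma,\sigma]$.*

Offset $0$ is good. Suppose that $s,s'$ are good and $|s+s'|\le\sigma$. Restarting where $s$ first holds shows that $s+s'$ holds by index $2W$ with probability at least $0.81$. So $s+s'$ is good.

If $s$ holds by index $W$ and the original pair is regular, then $-s$ holds by index $W$ in the restarted pair. So $g(-s)\ge0.9-2\varepsilon$ for good $s$, and $-s$ is good by Step 1. Now let $d$ be the least positive good offset, or $\sigma+1$ if there is none.

*Step 3: if $U$ is a stopping time of $X$ with $X_U=p$ and $\mathbb EU\le3\tau/\gamma$, then $\Pr(d\mid U)\ge0.99$.*

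Shifting only $X$ by $U$ gives a standard pair independent of $U$. If $U\le\sigma$ and the original pair is regular, then offset $U$ holds by index $W$ in the new pair. On the other hand, $g(s)<1/2$ for every $s\in[0,\sigma]$ not divisible by $d$, by Steps 1 and 2. Hence $\frac12\Pr(U\le\sigma,\ d\nmid U)\le2\varepsilon$. Also $\Pr(U>\sigma)\le1/500$.

*Step 4: $d=1$.*

For a state $l$, apply Step 3 to the time taken to reach $l$ and then $p$. The two parts are independent. So the time from $l$ to $p$ has some residue $\psi(l)$ modulo $d$ with probability at least $0.99$. For $l=p$ we take this time to be zero, so $\psi(p)=0$.

Suppose $d>1$. Some transition $l\to l'$ has $\psi(l)\not\equiv1+\psi(l')$, since otherwise $d$ divides the length of every cycle. This transition is used within expected time $\tau+\tau/\gamma$. By then $t+\psi(X_t)\not\equiv0$ has occurred for some $t$. Let $U$ be the first visit to $p$ at or after the first such $t$. Then $\mathbb EU\le3\tau/\gamma$ and $\Pr(d\nmid U)\ge0.99$, contradicting Step 3.

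Finally, start at any occurrence of $p$ and let $z=\min Z$. By (1), $\mathbb Ez\le2\pi_bD$, so $z\le\sigma$ with probability at least $0.99$. The pair $(X,Z-z)$ is standard and independent of $z$, and $-z$ is good when $z\le\sigma$. So offset $0$ holds for $(X,Z)$ at one of the indices $0,\dots,W$ with probability at least $0.89$. Repeating this gives $H\le(W+1)/0.89\le10B$. ∎

Now fix $\lambda$ with $\rho=\rho_b(\lambda)\le0.03$. Start at a step of chain $b$, with chain $a$ stationary. Let $q$ be the probability that $x$ occurs before any $\lambda$-mark and before the next step of chain $b$. It does not depend on $p$.

The *lag* of a link is the number of steps of chain $b$ strictly inside it. In stationarity, links of lag $\ell$ from any $i\in V_b$ to $x$ have rate at most $\pi(i)\rho^\ell q$, with equality for $\ell=0$. Indeed, the first $\ell$ intervals between steps of chain $b$ must be unmarked, and conditioning on this leaves chain $a$ stationary.

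**Lemma 5.** *There is a constant $c_1\in(0,1]$ for which the following is likely. If $\rho_b(\lambda)\le0.03$ and $\Gamma_\lambda$ has an edge from $p\in V_b$ to $x\notin V_b$, then*
$$q\ge c_1\gamma\qquad\text{and}\qquad H=O(\pi(p)Dq/\gamma^2).\tag{5}$$

*Proof.* Let $B_0=O(\pi(p)D/\gamma)$ be the least multiple of $J$ allowed in Lemma 4. For a large constant $K$, choose $N$ so that $N/B_0$ is a power of $13$ in $[K/\gamma,13K/\gamma)$. Put
$$r=\max\{1,\ \min(H,N)/B_0\}.$$
Consider a stretch of $N$ consecutive occurrences of $p$, given the history up to the first of them. Divide it into blocks of $B_0$ occurrences. Until $K$ is fixed, the constants below do not depend on it.

*Links of a given lag.* A link of lag $\ell$ can start only at an index where offset $\ell$ holds. These indices form a delayed renewal process whose increments have the same law for all $\ell$.

Let $B=13^uB_0$ and suppose $10B<H$. By Lemma 4, with probability at least $\varepsilon$ the $12B$ indices after a renewal include $2B$ consecutive indices without one. So among $13$ consecutive intervals of length $B$, the expected number that contain a renewal is at most $13-\varepsilon$, whatever the delay. (Either the first interval is empty, or we use its first renewal.)

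Let $A_u$ be the expected number of blocks containing a renewal in an interval of $13^u$ blocks, maximized over the delay. Conditioning on the first renewal in each subinterval gives $A_{u+1}\le(13-\varepsilon)A_u$ when $10\cdot13^uB_0<H$. In all cases $A_{u+1}\le13A_u$. The better bound applies at no fewer than $\log_{13}(r/10)$ of the scales below $N$. So links of any one lag start in an expected fraction $O(r^{-c})$ of the blocks.

*Links of large lag.* Given the past, an occurrence of $p$ starts a link of lag at least $\ell$ with probability at most $\rho^\ell$. So the expected number of such links in the stretch is at most $\rho^\ell N$.

If $H\le N$ we can say more. The expected number starting before the first coincidence is at most $\rho^\ell(H+1)$. The cycles between coincidences are independent and identically distributed, and no link continues past a coincidence. The cycles needed to finish the stretch contain at most $N+H$ occurrences of $p$ in expectation. By Wald's identity and the stationary rates, they contain at most $2\rho^\ell q(N+H)$ such links in expectation.

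Whether or not $H\le N$, the expected number is therefore $O(\rho^\ell N(q+r\gamma/K))$.

*Combining the bounds.* For every $\ell\ge0$, the expected fraction of the groups in the stretch that start a link is
$$O\big(\ell r^{-c}+2^{-\ell}(q/\gamma+r/K)\big).$$
Suppose $q\le\gamma r/K$. Take $\ell=0$ if $r\le\sqrt K$, and $\ell=\lceil\log_2r\rceil$ otherwise. For a large enough constant $K$, which we now fix, the bound is at most $1/4$. Since $N=O(\pi(p)D/\gamma^2)$, the first half contains at least $cC_0L$ complete stretches. By Freedman's inequality the edge is likely absent.

Otherwise $q>\gamma r/K\ge\gamma/K$. Then $r<K/\gamma\le N/B_0$, so $H<N$ and $H\le rB_0\le KqB_0/\gamma$. This is (5) with $c_1=1/K$. ∎

### 3.3 Finding the Partition

**Lemma 6 (Completeness).** *Every chain $b$ with memory has a state $i_b$ for which the following is likely. If $\rho_b(\lambda)\le0.03$ and $\Gamma_\lambda$ has an edge from $V_b$ to $x\notin V_b$, then $i_b$ rejects $x$.*

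*Proof.* Write $M=M^{(b)}$, $S_{\min}=\min_{l\in V_b}S(l)$ and $\eta=c_1\gamma/4$. Let $t_j\ge1$ be the time of the next visit of this chain to $j$.

*Choosing the tuple.* We define $j,j',\lambda'$ and a function $u:V_b\to[0,1]$. In both of the cases below, put $\rho'=\rho_b(\lambda')$, $\bar u=\sum_lS(l)u(l)$ and $\Delta=\max_l|u(l)-\bar u|$.

Suppose first that $S_{\min}\le\eta/2$. Let $j=j'$ attain $S_{\min}$. By (4), choose $\lambda'$ with $\eta\le1-\rho'\le2\eta$. Put $u(l)=\mathbb E_l(\rho')^{t_j-1}$. Then $\bar u\le S_{\min}/\eta\le1/2$, and
$$u(l)=M_{lj}+\rho'\sum_{l'\ne j}M_{ll'}u(l').$$
Replacing $u$ by $\bar u$ shows that $M_{lj}(1-\rho'\bar u)$ is within $2\Delta$ of a constant. Column $j$ has an entry at least $\gamma$. It also has a zero entry, since $S(j)<\gamma$. Hence $\Delta\ge\gamma/8$.

Suppose instead that $S_{\min}>\eta/2$. Take two different rows of $M$. The first exceeds the second by at least $\gamma$ in some column $j$, and falls below it by at least $\gamma$ in some column $j'$. Put $\lambda'=0$ and $u(l)=\Pr_l(t_j<t_{j'})$. The same first-step calculation gives $|M_{lj}(1-\bar u)-M_{lj'}\bar u|\le2\Delta$ for all $l$. Comparing the two rows gives $\Delta\ge\gamma/4$.

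In both cases
$$\Delta\ge\gamma/8\qquad\text{and}\qquad\bar u=O(S_{\min}/\gamma).\tag{6}$$
Choose $i=i_b$ with $|u(i)-\bar u|=\Delta$. None of these choices depends on $x$ or $\lambda$. By Lemma 5, it suffices to fix $p,x,\lambda$ satisfying (5) and show that $(i,x,j,j',\lambda,\lambda')$ is likely revealing.

*Values of outcomes.* Give outcome $j$ the value $1$. Give outcome $i$ the value $\rho'u(i)$ if $i\notin\{j,j'\}$. All other outcomes have value $0$.

Suppose $x$ occurs while chain $b$ is in state $l$. In an unending stream its outcome has expected value $\beta u(l)$, where $\beta$ is the probability that chain $b$ moves before the next $\lambda'$-mark. The chain of $x$ is visited between two steps of chain $b$ with probability at least $q$. So $q(1-\beta)\le1-\rho'\le2\eta$, and (5) gives $\beta\ge1/2$.

*The state of chain $b$ when $x$ occurs.* Apply Lemma 1 to the chain that records $\mathcal I$, the two constituent states, and the status of the link from $i$ to $x$ (open, just ended or neither, and whether of lag zero). Let $O$ be the set of coincidences. By (1) and (5), the expected time to reach $O$ is $O(Dq/\gamma^2)$. In that time the expected number of links is $O(\pi(i)Dq/\gamma^2)$, and that of occurrences of $x$ is $O(\pi(x)D/\gamma^2)$.

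So we may take $V=O(\bar fD/\gamma^2)$, which suffices by (2), for each of these functions $f$:

- the indicator that a link ends, with mean between $\pi(i)q$ and $\pi(i)q/0.97$;
- the indicator that a link of lag zero ends, with mean $\pi(i)q$;
- the indicator of $x$ times $(u(l)-\bar u+\Delta)/(2\Delta)$, where $l$ is the state of chain $b$, with mean $\pi(x)/2$.

It follows that at least $95\%$ of the links have lag zero. Hence the average of $u(l)$ over the ends of links is $u(i)\pm0.1\Delta$. Its average over all occurrences of $x$ is $\bar u\pm0.03\Delta$. By (2), (5) and (6), the number $\mu$ of links satisfies
$$\mu\ge0.99\pi(i)qT\ge cC_0L(\gamma^{-1}+S_{\min}\gamma^{-3})\ge c'C_0L\,\frac{\bar u+\Delta}{\Delta^2}.\tag{7}$$

*The observed values.* Let $A$ be the average value of the outcomes at the ends of links, and let $A'$ be the average over all occurrences of $x$. We claim that each is within $\Delta/100$ of the corresponding average of $\beta u(l)$.

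The outcome at the end of a link is settled by the time the next link starts, and its value has conditional variance at most $\bar u+\Delta$. Only the last such outcome can be cut off by the end of the data. Freedman's inequality and (7) give the claim for $A$.

For $A'$, cut the stream into rounds, each ending at the first $i$ at least $D$ steps after the round begins. Outcomes are settled within their rounds. So the sums of (value $-\ \beta u(l)$) over the rounds are martingale differences, each bounded by the number of $x$'s in its round. From any point of a round, the expected number of $x$'s remaining in it is at most $3\pi(x)D$ by (1). This number therefore has an exponential tail of scale $O(\pi(x)D)$.

There are at most $T/D+1$ rounds. By Bernstein's inequality the total error, including the unfinished round, is $O(\pi(x)D(\sqrt{LT/D}+L))$. Per occurrence of $x$ this is $O(\gamma/\sqrt{C_0})$, which proves the claim.

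Consequently $|A-A'|\ge\Delta/3$ and $A,A'\le\bar u+2\Delta$. By (7),
$$|\sqrt A-\sqrt{A'}|\ge c\sqrt{C_0L/\mu}.\tag{8}$$

Suppose the tuple is not revealing. There are at most five outcomes, so the vector $(\sqrt{\mu_o})_o$, of length $\sqrt\mu$, is within $3\sqrt{5L}$ of a positive multiple of $(\sqrt{\nu_o})_o$. The corresponding unit vectors are within $6\sqrt{5L/\mu}$ of each other. Multiply each coordinate by the square root of the value of its outcome. This does not increase their distance, and it gives vectors of lengths $\sqrt A$ and $\sqrt{A'}$. For large $C_0$ this contradicts (8). ∎

The algorithm knows neither $i_b$ nor the right rate, so it tries all of them.

```
Find_Classes
  For all i ∈ [n] and λ ∈ Λ
    U(i,λ) ← the strongly connected component of i in Γ_λ
             after the symbols rejected by i are deleted
    Discard U(i,λ) if
      (a) one of its members rejects another, or
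      (b) for some member p, more than 2% of the occurrences of p
          are followed by a member before the next λ-mark
  Scan the remaining sets in order of increasing λ, taking each
    set that is disjoint from those already taken
  Return: the sets taken, and a singleton for every other symbol
```

**Lemma 7.** *It is likely that the state set of every chain with memory is a class returned by* `Find_Classes`*. All other classes are then subsets of $V_0$.*

*Proof.* By (3), for each $p\in V_b$ the fraction of occurrences of $p$ followed by a member of $V_b$ before the next $\lambda$-mark is likely $\rho_b(\lambda)\pm0.01$. Let $\lambda_b$ be the least rate in $\Lambda$ with $\rho_b(\lambda_b)\le0.01$. By (4), $\rho_b(\lambda)\ge10^{-4}$ for all $\lambda\le\lambda_b$. If chain $b$ has memory, Lemmas 2, 3 and 6 show that $U(i_b,\lambda_b)=V_b$ and that this set is not discarded.

It remains to show, by induction along the scan, that a taken set $U=U(i,\lambda)$ that meets a chain with memory equals such a chain. Let $b$ be the chain of $i$ if that chain has memory. Otherwise let $b$ be any chain with memory that $U$ meets.

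If $U(i_b,\lambda_b)$ had been scanned earlier, then by induction $V_b$ would already have been taken, and $U$ could not be. So $\lambda\le\lambda_b$. By Lemma 3, $i$ rejects no member of $V_b$. Lemma 2 now gives $V_b\subseteq U$.

Since $U$ survived (b), we have $\rho_b(\lambda)\le0.03$. If $U\ne V_b$, strong connectivity gives an edge from $V_b$ to some $x\in U\setminus V_b$. Then $i_b$ rejects $x$ by Lemma 6, and $U$ would have been discarded by (a). ∎

### 3.4 Memoryless Chains and Transition Probabilities

For a class $U$, let $\hat M_U$ be the empirical transition matrix of the substream on $U$, rounded to $G$. Every symbol occurs at least $cC_0\gamma^{-2}L$ times. So by (3), it is likely that $\hat M_U=M^{(b)}$ whenever $U=V_b$.

We next estimate $F$ without knowing which classes lie in $V_0$. A class is a *unit* if one of its symbols occurs fewer than $500\gamma^{-3}L$ times. Each symbol of any other class is a unit by itself.

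Fix a symbol $y$. For each unit, compute the frequency with which its symbols are immediately followed by $y$. Join two units if the square roots of their frequencies differ by at most $\gamma^{3/2}/4$, and call the connected components *pools*. Let $\hat F(x,y)$ be the frequency of $y$ after the pool containing $x$, rounded to $G\cdot G$.

**Lemma 8.** *It is likely that $\hat F(x,y)=F(x,y)$ for all $x\in[n]$ and $y\in V_0$.*

*Proof.* Every $y\in V_0$ has $S(y)\ge\gamma$, so it occurs at least $cC_0\gamma^{-3}L$ times. By Lemma 7, every unit is therefore a single symbol or a whole chain. In either case it occurs at least $500\gamma^{-3}L$ times. By (3), the square root of its frequency is within $\gamma^{3/2}/10$ of $\sqrt{F(x,y)}$, for $x$ in the unit.

Distinct values of $\sqrt{F(\cdot,y)}$ differ by at least $(\gamma/2)\sqrt{S(y)}\ge\gamma^{3/2}/2$. So the pools are the level sets of $F(\cdot,y)$. Each is a union of chains and occurs at least $cC_0\gamma^{-4}L$ times. By (3), the pooled frequency errs by less than $\gamma^2/2$, and rounding is exact. ∎

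Suppose there are at least two classes. We decide which of them have memory by a likelihood ratio on held-out data, a familiar device (see [13]).

An *entry* into a class $U$ is a time $t>T$ with $x_t\in U$ and $x_{t-1}\notin U$. Let $l_t$ be the last symbol of $U$ before time $t$. Let $f_t$ be the distribution on $U$ proportional to $\hat F(x_{t-1},\cdot)$, or the uniform distribution if this vanishes on $U$. Put
$$R_U=\prod_{\text{entries }t}\frac{\hat M_U(l_t,x_t)}{f_t(x_t)}.$$
We set $R_U=0$ if $\hat M_U$ is not stochastic or a numerator vanishes. Otherwise a zero denominator gives $R_U=\infty$.

**Lemma 9.** *If there are at least two classes, it is likely that $R_U\ge e^L$ exactly when $U$ is the state set of a chain with memory.*

*Proof.* Condition on a first half for which the preceding conclusions hold. If $U\subseteq V_0$, then $f_t$ is the law of $x_t$ given the past and given that $t$ is an entry. So $\mathbb ER_U\le1$, and Markov's inequality applies.

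Now let $U=V_b$ have memory, and write $M=M^{(b)}$. For two distributions put $h(f,f')=\frac12\|\sqrt f-\sqrt{f'}\|_2^2$, and let $h_t=h(M_{l_t},f_t)$, where $M_l$ denotes row $l$. Given the past and an entry at $t$, the ratio $\sqrt{f_t(x_t)/M_{l_tx_t}}$ has mean $1-h_t$. Hence $\mathbb E[R_U^{-1/2}e^{\sum h_t}]\le1$, with the sum taken over entries. So likely $\ln R_U\ge2\sum h_t-2L$, and it suffices to show $\sum h_t\ge2L$.

We claim that some state $l$ has successors $l_1,l_2$ such that $h^*=h(M_{l_1},M_{l_2})$ satisfies
$$S(l)\,\gamma\,h^*\ge\min\{\gamma^4/8,\ \gamma^2/(2\tau)\}.\tag{9}$$
If all entries of $M$ are positive, take any $l$ and any two different rows. Then $S(l)\ge\gamma$ and $h^*\ge\gamma^2/8$.

Otherwise some $l$ has two successors whose rows have different supports, so that $h^*\ge\gamma/2$ and $S(l)\ge1/\tau$. For suppose not. By induction on $t\ge1$, the states reachable from a given state in exactly $t$ steps then form the support of a single row. By ergodicity some row has full support. All states are successors of the state with that row, so all rows have full support, a contradiction. This proves (9).

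Chain $b$ likely takes at least $N=\lfloor\pi_bT/2\rfloor$ steps in the second half. Let $X_1,X_2,\dots$ be its states. By Lemma 1, $X_s=l$ for at least $S(l)N/2$ indices $s\le N-2$. Each step after the first is an entry with probability $1-\alpha_{bb}$, independently of the other steps and of $X$. So at least a fraction $(1-\alpha_{bb})/2$ of these indices have an entry at step $s+2$.

Condition on the paths of $\mathcal I$ and of the other chains. This fixes the entries and the distributions $f_t$, and leaves the law of $X$ unchanged. For each of these entries, one of $l_1,l_2$ would give $h_t\ge h^*/4$, by the triangle inequality. Given $X_1,\dots,X_s$, the state $X_{s+1}$ is that one with probability at least $\gamma$.

Since $k\ge2$, the mean time between entries is at most $2\tau_1$. That is, $\pi_b(1-\alpha_{bb})\ge1/(2\tau_1)$. By (2) and (9), all the expected counts above are at least $cC_0L$, so (3) applies to them. We obtain
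$$\sum h_t\ge c\,(T/\tau_1)\,S(l)\gamma h^*\ge c'C_0L\ge2L.\qquad∎$$

```
Infer_Mixture
  Run Find_Classes; compute F̂, and M̂_U for every class U
  If there is only one class then
    If all units are single symbols and, for every y,
       all pools occur at least 500 L/γ⁴ times
      Return: single-state chains interleaved by F̂
    Else Return: the single chain M̂_[n]
  Keep each class U with R_U ≥ e^L as a chain with matrix M̂_U
  Split every other class into single-state chains
  Hand off to a single-state chain y with probability F̂(·,y)
  Hand off to a kept class with the empirical frequency rounded to G
  Return: the resulting model
```

*Proof of Theorem 1.* Assume all the likely statements above. Suppose there are at least two classes. By Lemmas 7 and 9, the kept classes are exactly the chains with memory, and their matrices are exact. The hand-off probabilities into them lie in $G$ and are exact by (3). Those into single states are exact by Lemma 8. So the output is the source with its memoryless chains split.

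If there is one class, then either $V_0=[n]$ or the source is a single chain $M$ with memory. In the first case the proof of Lemma 8 shows that the inner condition holds, and the output is correct. In the second case $\hat M_{[n]}=M$. Moreover, if the inner condition holds, the proof of Lemma 8 applies with $F(x,y)=M_{xy}$, because that condition supplies the required counts. Then $\hat F=M$, so either output is correct.

The algorithm runs $O(n^4\log^2T)$ tests, and each test and each remaining step takes time polynomial in $T$. ∎

## 4 A Negative Result

We use the Bretagnolle–Huber inequality (see [12]): if a test distinguishes two laws with both error probabilities at most $\delta$, their Kullback–Leibler divergence is at least $\ln(1/(4\delta))$.

In each pair of sources below, some symbol has different limiting frequencies. No model is equivalent to both sources, so an inference algorithm yields such a test. In this section $T$ is the length of the whole stream.

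*Proof of Theorem 2.* **The term $\tau\tau_1\gamma^{-2}$.** A *lazy cycle* stays put or advances one position along a directed cycle, each with probability $1/2$. Let $\mathcal I$ be a lazy cycle on $\lfloor\tau_1/2\rfloor$ chains, each a lazy cycle on $\lfloor\tau/2\rfloor$ states.

The two sources differ only in the probability of advancing from one state. For a common denominator, use $1/2$ and $1/2+1/Q$. For bounded denominators, use $w/(2w-1)$ and $(w+1)/(2w+1)$ with $w=Q/2-1$. In both cases the values differ by $\Theta(\gamma)$, and the cover times are within the required bounds.

Start both sources in the same states. By (1), the altered row is used $O(T/(\tau\tau_1)+1)$ times in expectation. Each use adds $O(\gamma^2)$ to the divergence. Hence $T=\Omega(\tau\tau_1\gamma^{-2}\log(1/\delta))$.

**The term $\tau_1\gamma^{-4}$.** We need $\theta_1,\theta_2,s_1,s_2\in G$, all close to $1/4$, with $\frac12-\theta_1,\frac12-\theta_2\in G$ and
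$$0<|\theta_1s_1-\theta_2s_2|=O(\gamma^2).\tag{10}$$
For a common denominator, take $\theta_1=\frac14+\frac1Q$, $s_1=\frac14-\frac1Q$ and $\theta_2=s_2=\frac14$. For bounded denominators, put $w=Q/4-10$ and take
$$\theta_1=\frac{w}{4(w+1)},\quad s_1=\frac{w+11}{4(w+10)},\quad\theta_2=\frac{w+2}{4(w+4)},\quad s_2=\frac{w+9}{4(w+7)}.$$
These come from the classical Prouhet–Tarry–Escott pair $\{0,4,7,11\}$, $\{1,2,9,10\}$. With $y=w(w+11)$,
$$\theta_2s_2-\theta_1s_1=\frac{y+18}{16(y+28)}-\frac{y}{16(y+10)}=\frac{180}{16(y+10)(y+28)}=\Theta(Q^{-4}).$$

The first source has a memoryless chain on $\{1,2\}$ with distribution $(s_1,1-s_1)$ and another on $\{3,4\}$ with distribution $(s_2,1-s_2)$. It also has single-state chains $z_1,\dots,z_m$. For $r<m$, chain $z_r$ hands off to $z_r$ or $z_{r+1}$ with probability $1/2$ each. The other three chains all hand off to $\{1,2\}$, $\{3,4\}$, $z_m$ and $z_1$ with probabilities $\theta_1$, $\theta_2$, $\frac12-\theta_1$ and $\frac12-\theta_2$, respectively. All self-transitions are positive. The cover time of $\mathcal I$ is $O(m)$, so we may take $m=\Theta(\tau_1)$.

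The second source is the same with the names $1$ and $3$ exchanged. Start both at $z_1$. Both streams are Markov chains on the symbols. Their matrices differ only in the rows of $1,2,3,4,z_m$, where the probabilities $\theta_1s_1$ and $\theta_2s_2$ of the symbols $1$ and $3$ are exchanged. By (1), these rows are used $O(T/\tau_1+1)$ times in expectation. By (10), each use adds $O(\gamma^4)$ to the divergence. Hence $T=\Omega(\tau_1\gamma^{-4}\log(1/\delta))$.

The larger of the two bounds is at least half their sum. ∎

## 5 Conclusions and Open Problems

A chain-dependent mixture on disjoint state sets can be inferred exactly, in polynomial time and without positive self-transitions, from a stream whose length is optimal up to one logarithm. The first construction of Section 4 remains hard when the partition is given. So when $\tau\ge\gamma^{-2}$ and $\delta\le1/(\tau\tau_1Q)$, not knowing the partition costs only a constant factor in the worst case.

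For constant $\delta$, a factor $\log(\tau\tau_1Q)$ still separates our bounds. Our constants are also large, and we have not tried to reduce them. A further question is the optimal length for approximate inference with arbitrary real probabilities, where rounding is no longer available.
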